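# Pricing Data at Its Instrumental Value When the Buyer's Prior Is Private

Claude

*Autonomous unpublished manuscript*

> "The significant aspect is that the actual message is one selected from a set of possible messages."
> — Claude E. Shannon (1948)

**Abstract.** Can a seller charge for what her data adds to a buyer's knowledge when she cannot see what he already knows? The instrumental value of Ai, Lyu, Wang, Yang and Xu depends on the buyer's prediction context and on his prior, but their mechanisms require the prior to be public. We solve their pricing problem, up to an absolute additive constant, when both are private. Linear processing of the data then loses its worst-case power: for values up to $L$, its minimax regret is exactly $L/e$, as for a physical good. Nonlinear processing restores nearly first-degree price discrimination. One price list, independent of the dataset and the dimension, has regret $\frac12\log L+O(1)$ against all contexts and all log-concave priors, and this is optimal. More generally, the achievable regrets are characterized by a *Kraft inequality*. Beyond linear regression, upfront prices can again lose $L/e$. However, a flat fee per yes/no question has regret $O(\sqrt L)$ in every model with log-concave posteriors, and no protocol has a better rate on that class.

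## 1 Introduction

A firm that buys training data usually owns some already. The same labels can be decisive for a newcomer and redundant for an incumbent, and the seller cannot tell which of the two she faces.

Ai et al. (2024) formalize this marginal, or *instrumental*, value of data. In Bayesian linear regression it is the buyer's information gain about the quantity he wants to predict. When his prediction context is private, they show that a seller who can choose which points to label extracts the full surplus. A seller with a fixed dataset loses at most $\log\kappa$, where $\kappa$ is the condition number of her design. They conclude that customization gives data sellers an unusual power to discriminate.

Both results assume that every buyer has the same known prior. The seller therefore knows what data the buyer holds, although dependence on that data is what makes the value instrumental. We remove this assumption. The outcome depends on which products the seller can offer:

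- **[linear customization]** linear combinations of labels, possibly with Gaussian noise, as in both mechanisms of Ai et al.;
- **[nonlinear customization]** arbitrary randomized functions of the labels.

### 1.1 Our Contributions

Regret is the buyer's first-best value minus his payment. For buyers whose values are at most $L$, we obtain the following.

| Statistical model | Mechanisms | Minimax regret |
|---|---|---|
| Linear regression, Gaussian priors | linear products | exactly $L/e$ |
| Linear regression, log-concave priors | all products, upfront prices | $\frac12\log L+O(1)$ |
| Models with log-concave posteriors | all products, upfront prices | at least $L/e$ |
| Models with log-concave posteriors | interactive protocols | $\Theta(\sqrt L)$ |

**A characterization of price discrimination.** Suppose the seller wants regret at most $R_j$ on the buyers whose value rounds up to $j$. Our main result is that, up to an absolute additive constant, she can achieve this if and only if
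$$\sum_j e^{-2R_j}\le 1 .$$
This holds for every nonzero design in every dimension $d\ge2$ (Theorems 2 and 3). Although the type space is infinite-dimensional, private information costs her at most half the entropy of one rounded number, plus a constant.

**The necessity of nonlinear products.** Even when the priors and the noise are all Gaussian, restricting the seller to linear products can reduce her revenue by an unbounded factor (Theorem 1 and Corollary 2).

**Transfer to other learning models.** Ai et al. ask how far their framework extends beyond linear regression. We give a tariff that requires no knowledge of the model and has regret $O(\sqrt L)$ whenever posteriors are log-concave, together with a matching lower bound (Theorems 4 and 5). It covers logistic and Poisson regression with arbitrary designs.

### 1.2 Related Works

**Selling information to informed buyers:** Segura-Rodriguez (2021) and Li et al. (2025) study private forecasting targets under a common prior. Bergemann et al. (2018) study private beliefs, which generally earn rents. Babaioff et al. (2012) extract the full surplus under a rank condition, using payments contingent on the seller's data. Our main mechanism uses upfront prices.

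Closest in spirit is Skënderaj (2025), who extracts the full surplus from finitely many types that own private signals. His broker can correlate her product with the realization of the buyer's signal, and all wrong actions must be equally costly in each state. Our seller can only process her own noisy labels. With conditionally independent datasets, Huang et al. (2026) find that a single posted price is optimal in regular hypothesis testing.

**Information-theoretic prices:** Lin and Kifer (2014) and Deep and Koutris (2017) design query prices, including entropy-based ones, that prevent arbitrage. We ask how much surplus such prices can extract.

**Techniques:** Sending only what the receiver lacks is the idea behind coding with side information (Slepian and Wolf, 1973; Wyner and Ziv, 1976). Using a quantile transform to produce a capacity-achieving input comes from posterior matching (Shayevitz and Feder, 2011). Small discounts are a standard way to repair approximate incentives (Madarász and Prat, 2017). Our converse applies the entropy power inequality to a chain of degraded observers, as in Bergmans (1974). The value $L/e$ for a physical good is due to Bergemann and Schlag (2008), and Lemma 3 is a version of the ratio-monotonicity arguments of Anderson and Dana (2009) and Haghpanah and Hartline (2021).

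## 2 The Instrumental Value under a Private Prior

Logarithms are natural. We write $h$ for differential entropy, $H$ for discrete entropy and $I$ for mutual information.

The seller chooses a design $X$ from a set $\mathcal X\subset\mathbb R^{n\times d}$ and observes
$$Y_X=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$
where each record has been divided by its noise level. We consider both regimes of Ai et al.

- **Limited customization:** $\mathcal X=\{X\}$ for some $X\neq0$.
- **Perfect customization:** $\mathcal X$ consists of all matrices with unit rows. This is their model with equal noise in all directions.

All results in Section 3 hold in both regimes.

A *data production process* (DPP) $g$ picks a design, possibly at random, and outputs a randomized function $S$ of the design and its labels. It is *linear* if $S=AY_X+\xi$ for a matrix $A$ and an independent, possibly degenerate, Gaussian vector $\xi$. A lottery over linear DPPs whose outcome is disclosed also counts as linear.

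**Definition 1 (Types and values).** A type $\theta=(q,x)$ consists of a log-concave prior density $q$ for $\beta$ and a context $x\ne0$. It is *Gaussian* if $q$ is. With $T=\langle x,\beta\rangle$, the value of a DPP and the first-best value are
$$\mathtt V(g;\theta)=h(T)-h(T\mid S)=I(T;S),\qquad V^*(\theta)=\sup_{X\in\mathcal X}I(T;Y_X)<\infty .$$
The *level* of $\theta$ is $\max\{1,\lceil V^*(\theta)\rceil\}$.

The admissible priors include Gaussian and Laplace priors, their restrictions to convex bodies, and their updates on any regression data that the buyer owns.

A mechanism assigns a DPP $g[\theta]$ and a price $t(\theta)$ to each report. It is incentive compatible (IC) and individually rational (IR) if
$$\mathtt V(g[\theta];\theta)-t(\theta)\ \ge\ \max\{0,\ \mathtt V(g[\hat\theta];\theta)-t(\hat\theta)\}\quad\text{for all }\theta,\hat\theta .$$
Its regret at $\theta$ is $\mathrm{Reg}(\theta)=V^*(\theta)-t(\theta)$.

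Ai et al. also express information gain as the reduction in log variance,
$$\mathtt W(g;\theta)=\tfrac12\log\operatorname{Var}T-\tfrac12\mathbb E\log\operatorname{Var}(T\mid S).$$
For Gaussian types, $\mathtt V$ and $\mathtt W$ agree on linear DPPs but may differ on nonlinear ones. Proposition 1 shows that our characterization holds for either.

## 3 Optimal Pricing in Linear Regression

**Example 1.** The seller knows the first 100 binary digits of a uniform number. The buyer knows the first $k$, where $k$ is private. Adding noise hides the last digits, so a noisy estimate that helps a well-informed buyer is worth far more to an ignorant one. Suppose instead that the seller offers the *last* $\ell$ digits at just under the value of one bit each. Each buyer then purchases exactly the digits he lacks and pays almost his full value.

### 3.1 The Limits of Linear Customization

**Theorem 1.** *On Gaussian types with $V^*\le L$, the minimax regret of IC and IR mechanisms that use linear DPPs is exactly $L/e$.*

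This regret is attained by a lottery between the unprocessed data and nothing. Linear processing therefore does not help in the worst case, even when $\kappa=1$.

### 3.2 The Power of Nonlinear Customization: Pricing by Capacity

To reproduce Example 1, we need products whose value is capped for all buyers at once, and whose cap each buyer can nearly reach. We use a noisy channel on the circle $\mathbb T=\mathbb R/\mathbb Z$. For $N\sim\mathcal N(0,1)$ and $\tau>0$, its capacity is
$$c(\tau)=-h(\tau N \bmod 1).$$
Reduction modulo 1 cannot increase differential entropy, so
$$c(\tau)\ge-\log\big(\tau\sqrt{2\pi e}\big).\tag{1}$$
The function $c$ is continuous and tends to $0$ as $\tau\to\infty$. It therefore takes every positive value.

Fix a probability vector $w=(w_j)_{j\ge1}$ and a constant $a$. For each $j$ with $w_j>0$, put $R_j=\frac12\log(1/w_j)$ and $E_j=[\,j-R_j-a-2,\ j-R_j-a\,]$. Define the discount
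$$r(c)=\tfrac12\sum_j w_j\cdot\operatorname{length}\big([0,c]\cap E_j\big).$$
It is continuous and nondecreasing, and $0\le r(c)\le\min\{1,c/2\}$.

> **Mechanism 1: The Capacity Mechanism**
>
> 1. The buyer abstains or places an order. An order consists of a design $X\in\mathcal X$, a randomized map $\psi:\mathbb R^n\to\mathbb T$, and a noise level $\tau>0$.
> 2. He pays $c(\tau)-r(c(\tau))$.
> 3. The seller computes $U=\psi(Y_X)$ and reveals $S=U+\tau N \bmod 1$.

In the direct version, the seller places an optimal order for the reported type. Such an order exists by Lemma 5, so the direct version is exactly IC and IR.

**Theorem 2.** *With $a=4$, every type of level $j$ satisfies*
$$\mathrm{Reg}(\theta)\le\tfrac12\log(1/w_j)+6 .$$
*With $a=1$, the same holds for Gaussian types with $3$ in place of $6$. Both statements hold for every compact set $\mathcal X$.*

The proof rests on the following lemma.

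**Lemma 1.** *An order of capacity $c$ is worth at most $c$ to every type. Conversely, for every type, every design $X$ and every $c>0$, some order of capacity $c$ is worth at least*
$$c-e^{2a-1}\,e^{2(c-I(T;Y_X))}$$
*to that type. Here $a=4$ in general and $a=1$ for Gaussian types.*

The order in the lemma asks for the *percentile* of the seller's forecast under the buyer's own beliefs. To that buyer the percentile is exactly uniform, so none of the capacity is spent on what he already knows. The unused capacity decays exponentially as $c$ falls below his value. A very small discount then persuades him to buy almost all of that value.

### 3.3 A Matching Kraft Inequality

**Theorem 3.** *Let $d\ge2$ and $m\ge1$. There are Gaussian types $\theta_1,\dots,\theta_m$ with $V^*(\theta_j)=j$ such that every mechanism that is IC and IR on them satisfies*
$$\sum_{j=1}^m e^{-2\,\mathrm{Reg}(\theta_j)}\le e^{0.3}.$$

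These types share one prior. Hence a private prior costs the seller only a constant more than the worst public prior does.

**Corollary 1.** *Let $d\ge 2$.*

1. *For an integer $L\ge1$, the minimax regret on types with $V^*\le L$ lies between $\frac12\log L-0.15$ and $\frac12\log L+6$.*
2. *Without any bound on values, one mechanism has regret at most $(\frac12+o(1))\log V^*$ as $V^*\to\infty$, uniformly over designs and types.*
3. *If the buyer's level has distribution $w$, expected regret at most $\frac12H(w)+6$ is achievable. For each finitely supported $w$, some population with that distribution of levels forces expected regret at least $\frac12H(w)-0.15$.*

**Corollary 2.** *For every $m\ge1$ there is a population of $m+1$ Gaussian types on which every IC and IR linear mechanism earns at most $1$, while Mechanism 1 earns at least $m/2-3$.*

**Proposition 1.** *For Gaussian types with valuation $\mathtt W$, Theorems 1 and 3 hold unchanged. Theorem 2 holds with another absolute constant once $1-e^{-c/4}$ is added to the discount.*

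## 4 Beyond Linear Regression: Pricing by the Question

Now let the seller hold arbitrary data $D$ in a standard Borel space. A type is a joint law of $D$ and a real target $T$, so the prior, the likelihood and the target may all be private. We assume that $V^*=I(T;D)$ is finite. We also assume that the posterior of $T$ has a density $f(\cdot\mid D)$, with mean $\mu=\mu(D)$ and finite variance $\sigma^2=\sigma^2(D)$. Its average distance from normality is
$$\Gamma=\mathbb E\,\mathrm{KL}\big(f(\cdot\mid D)\,\big\|\,\mathcal N(\mu,\sigma^2)\big).$$

Log-concave posteriors have $\Gamma\le1+\frac12\log(2\pi e)<2.5$, by Lemma 4 with $n=0$. The posterior of $T=\langle x,\beta\rangle$ is log-concave whenever the prior and the likelihood are log-concave in $\beta$.

> **Mechanism 2: The Question Tariff**, with parameter $\delta\in(0,1)$
>
> The buyer adaptively asks yes/no questions about $D$ and stops when he likes. Each answer costs $(1-\delta)\log2$.

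His payoff is the mutual information between $T$ and the transcript, minus his expected payment.

**Theorem 4.** *Every strategy whose payoff is within $1$ of the buyer's supremum pays, in expectation, at least*
$$V^*-\delta V^*-20/\delta-3\Gamma .$$
*In particular, for $L>20$ and $\delta=\sqrt{20/L}$, the regret is at most $9\sqrt L+8$ on all types with log-concave posteriors and $V^*\le L$.*

The proof shows that a buyer who leaves much information unbought would gain by continuing. The next theorem shows that upfront prices do not suffice on this class and that the square root cannot be improved. A *protocol* is any interaction, which the buyer may decline, in which the seller's messages and charges depend on $D$, the buyer's messages and her own randomness.

**Theorem 5.**

1. *There is a public model with Gaussian priors, $\Gamma=0$ and $V^*\le L$ in which every IC and IR mechanism with upfront prices has worst-case regret at least $L/e$.*
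2. *For $L\ge16$ there is a finite family of types, with log-concave posteriors and $V^*\le L$, that has the following property. If, in some protocol, each type has strategies arbitrarily close to optimal that pay at least $V^*-R$, then $R\ge\lfloor\sqrt L\rfloor/24$.*

## 5 Conclusion and Discussion

Keeping his own data secret does little to protect a buyer from a seller who can process her data freely. This strengthens the concern of Ai et al. about the division of surplus in data markets. It also identifies nonlinear processing as the source of the seller's power, since linear products give her no better worst-case guarantee than a physical good would.

Our guarantees are additive, so they are informative only when values exceed a few nats, and considerably more in Section 4. Like Ai et al., we assume a scalar target and a common monetary value per nat. What happens when that exchange rate is also private? Can a particular model, such as logistic regression, beat the $\sqrt L$ rate? How much surplus would competing sellers return to the buyer? We leave these questions open.

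# Appendix

## A Omitted Details in Section 2

Besides elementary information theory (Cover and Thomas, 2006), we use three known facts. In the first two, $A$ and $A'$ are square-integrable, $s>0$, and $G\sim\mathcal N(0,1)$ is independent of $(A,A',S)$.

**Fact 1 (Entropy power).** $e^{2h(A+sG\mid S)}\ge e^{2h(A\mid S)}+2\pi e s^2$.

This is the entropy power inequality for each value of $S$, followed by Jensen's inequality for the convex function $z\mapsto\log(e^{2z}+2\pi es^2)$.

**Fact 2 (Continuity).** $|h(A+sG\mid S)-h(A'+sG\mid S)|\le\|A-A'\|_2/s$.

The Otto–Villani HWI inequality (Villani, 2009, Chapter 20) gives $h(\nu')-h(\nu)\le\sqrt{\mathcal J(\nu)}\,W_2(\nu,\nu')$, where $\mathcal J$ is Fisher information and $W_2$ is the quadratic Wasserstein distance. A convolution with $\mathcal N(0,s^2)$ has $\mathcal J\le s^{-2}$. Apply this in both directions given $S$, and average.

**Fact 3 (Log-concavity).** Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave density $f$ on $\mathbb R$ satisfies $\|f\|_\infty\le e^{1-h(f)}$ (Bobkov and Madiman, 2011).

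The next lemma reduces our lower bounds to limited customization.

**Lemma 2.** *Let $Y^\circ=\sqrt n\,\beta+\mathcal N(0,I_d)$. Under perfect customization, every DPP can be simulated from $Y^\circ$, and linear DPPs remain linear. Every Gaussian type has $V^*=I(T;Y^\circ)$, and some design attains this value.*

*Proof.* A matrix with unit rows satisfies $XX^\top\preceq nI_n$. Adding independent $\mathcal N(0,I_n-XX^\top/n)$ noise to $XY^\circ/\sqrt n$ therefore simulates $Y_X$.

For a Gaussian type, the posterior of $T$ depends on $Y^\circ$ only through $\langle u,Y^\circ\rangle$ for some unit vector $u$. If every row of $X$ equals $u$, the sum of the labels divided by $\sqrt n$ has the same joint law with $\beta$ as this statistic. ∎

## B Omitted Proofs in Section 3

For a fixed $X\neq0$ we use its right singular basis. The data are then equivalent to independent observations $\lambda_i\beta_i+\epsilon_i$, with $\lambda_1>0$ and all $\lambda_i\ge0$, together with pure noise.

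### B.1 Proof of Theorem 1

**Lemma 3.** *Let $(\theta_v)_{0<v\le L}$ be types with $V^*(\theta_v)=v$. Suppose that $\mathtt V(g;\theta_v)/v$ is nondecreasing in $v$ for every permitted $g$. Then, for $0<v_0<\dots<v_m\le L$, the prices $t_i=t(\theta_{v_i})$ of any IC and IR mechanism satisfy*
$$\sum_{i<m}t_i\Big(\frac1{v_i}-\frac1{v_{i+1}}\Big)+\frac{t_m}{v_m}\le1.\tag{2}$$
*Moreover, its worst-case regret is at least $L/e$.*

*Proof.* Let $u_i$ be the payoff of $\theta_{v_i}$. IC gives $u_{i+1}\ge\frac{v_{i+1}}{v_i}(u_i+t_i)-t_i$, that is,
$$\frac{u_{i+1}}{v_{i+1}}-\frac{u_i}{v_i}\ge t_i\Big(\frac1{v_i}-\frac1{v_{i+1}}\Big).$$
Summing and using $u_0\ge0$ and $u_m\le v_m-t_m$ gives (2).

If the regret is at most $R$, substitute $t_i\ge v_i-R$ into (2) to obtain $\sum_{i<m}(1-v_i/v_{i+1})\le R/v_0$. Take $v_0=L/e$ and $v_m=L$, and refine the grid. The left side tends to $1$, so $R\ge L/e$. ∎

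**Lower bound.** Take $x=e_1$ and the prior $\mathcal N(0,\operatorname{diag}(s,1,\dots,1))$. This type has value $v=\frac12\log(1+s\lambda_1^2)$.

A linear signal is a fixed vector times $\beta_1$, plus independent Gaussian noise whose law does not depend on $s$. It is thus equivalent to observing $\beta_1$ with some precision $b\lambda_1^2$, where $b$ does not depend on $s$. Data processing gives $b\in[0,1]$. The value of the signal is
$$\tfrac12\log(1-b+be^{2v}),$$
which is convex in $v$ and vanishes at $v=0$. Disclosed lotteries preserve both properties. The ratio of value to $v$ is therefore nondecreasing, and Lemma 3 applies.

**Upper bound.** Charge a report of value $\hat v$ the price $(\hat v-L/e)_+$. Deliver the labels of its best design with probability $(1+\log(\hat v/L))_+$, and nothing otherwise. A type of value $v$ then receives a payoff of at most
$$v\,(1+\log(\hat v/L))_+-(\hat v-L/e)_+,$$
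with equality if he is truthful. This expression is maximized at $\hat v=v$, where it is nonnegative. The mechanism is thus IC and IR, and its regret is at most $L/e$. ∎

### B.2 Proof of Lemma 1

We first need an auxiliary estimate. Its proof is a Berwald-type moment comparison for chord lengths.

**Lemma 4.** *If $(T,Y)$ has a log-concave density $f$ on $\mathbb R\times\mathbb R^n$, with $n\ge0$, then $\mathbb E\operatorname{Var}(T\mid Y)\le e^{2h(T\mid Y)+2}$.*

*Proof.* Extend $(T,Y)$ to $(T,Y,Z)$ with density $e^{-z}$ on the convex set $\{(t,y,z):f(t,y)\ge e^{-z}\}$. Given $(Y,Z)$, the variable $T$ is uniform on a chord of this set. Its length $\ell=\ell(Y,Z)$ is a concave function on the projection of the set.

For fixed $Y$ the chords are nested, so their closures share a point. The mean squared distance from that point, along a chord of length $\ell$, is at most $\ell^2/3$. Hence
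$$\mathbb E\operatorname{Var}(T\mid Y)\le\mathbb E\ell^2/3,\qquad h(T\mid Y)\ge h(T\mid Y,Z)=\mathbb E\log\ell .$$

By Fact 3, $u\mapsto\mathbb P(\ell>u)$ is log-concave, and it equals $1$ at $u=0$. So $\ell$ has the law of $\phi(\eta)$, where $\eta$ is a standard exponential variable and $\phi$ is nonnegative, nondecreasing and concave. With $b=\phi(1)$,
$$b\min\{\eta,1\}\le\phi(\eta)\le b\max\{\eta,1\}.$$
It follows that $\mathbb E\ell^2\le3b^2$ and $\mathbb E\log\ell\ge\log b+\int_0^1\log u\,du=\log b-1$. ∎

**The cap.** A density on $\mathbb T$ has entropy at most $0$. Therefore $I(T;S)\le I(U;S)=h(S)+c\le c$.

**Reaching the cap.** Suppose that $U$ is uniform on $[0,1]$. Then $h(S)=0$, and the Markov chain $T\to U\to S$ gives $I(T;S)=c-I(U;S\mid T)$. For any function $u$, comparison with the law $\mathcal N(u(T),\tau^2)$ and then (1) give
$$I(U;S\mid T)\le I(U;U+\tau N\mid T)\le\frac{\mathbb E(U-u(T))^2}{2\tau^2}\le\pi e\cdot e^{2c}\,\mathbb E(U-u(T))^2.\tag{3}$$
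Write $v=I(T;Y_X)$. The claim is trivial if $v=0$, so assume $v>0$.

*Gaussian types.* Standardize $T$, and let $Z$ be the standardized posterior mean. Their correlation is $\rho=\sqrt{1-e^{-2v}}$. Take $U=\Phi(Z)$ and $u(T)=\Phi(\rho T)$, where $\Phi$ is the standard normal distribution function. The function $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz and $\mathbb E(Z-\rho T)^2=e^{-2v}$. So (3) is at most $\frac e2\,e^{2(c-v)}$.

*General types.* The pair $(T,Y_X)$ is log-concave by Fact 3. Let $F$ and $f$ be the prior distribution function and density of $T$. Let $\psi$ draw a fresh sample $T'$ from the posterior of $T$ given $Y_X$ and return $U=F(T')$. The marginal law of $T'$ is the prior, so $U$ is uniform. With $u=F$, Fact 3 and Lemma 4 give
$$\mathbb E(U-F(T))^2\le2\|f\|_\infty^2\,\mathbb E\operatorname{Var}(T\mid Y_X)\le2e^4e^{-2v}.$$
So (3) is at most $2\pi e^5e^{2(c-v)}\le e^7e^{2(c-v)}$. ∎

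### B.3 Proof of Theorem 2

**Lemma 5.** *Every type has an optimal choice in Mechanism 1.*

*Proof.* If no order has positive payoff, abstaining is optimal. Otherwise take a maximizing sequence $(X_k,\psi_k,\tau_k)$. An order of capacity $c$ has payoff at most $\min\{c/2,\,V^*-c/2\}$, so the $\tau_k$ stay in a compact subset of $(0,\infty)$.

Let $\nu_k$ be the law of $(y,\psi_k(y))$ for $y\sim\mathcal N(0,I_n)$. These laws are tight. Along a subsequence, $X_k\to X$, $\tau_k\to\tau$, and $\nu_k\to\nu$ weakly. The limit $\nu$ has the same first marginal, so it defines a randomized map $\psi$.

Let $\varphi_\tau$ be the density of $\tau N\bmod1$. Under the $k$-th order, the density of $S$ given $\beta$ is
$$p_k(s\mid\beta)=\int\varphi_{\tau_k}(s-u)\,e^{\langle X_k\beta,y\rangle-\|X_k\beta\|^2/2}\,d\nu_k(y,u).$$
The integrands are continuous, converge locally uniformly, and are uniformly integrable. Thus $p_k(s\mid\beta)$ converges pointwise to the corresponding density for $(X,\psi,\tau)$. All these densities lie between two positive constants. By bounded convergence, $h(S)$ and $h(S\mid T)$ converge. The prices converge too, so the limit order is optimal. ∎

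Fix a type of level $j$ with $w_j>0$, and put $c=V^*-R_j-a$. We show that he pays at least $c-2$. Prices are nonnegative, so we may assume $c\ge1$.

Since $V^*\in[j-1,j]$, we have $[c-1,c]\subset E_j$. Hence $r(c)-r(c-1)\ge w_j/2$. Apply Lemma 1 at capacity $c$ and take the supremum over designs. The buyer's optimal payoff is at least
$$r(c)-e^{2a-1}e^{-2(R_j+a)}=r(c)-w_j/e>r(c-1).$$

On the other hand, an order of capacity $\hat c$ has payoff at most $r(\hat c)$, and abstaining has payoff $r(0)=0$. The buyer therefore chooses $\hat c>c-1$ and pays $\hat c-r(\hat c)\ge c-2$. The regret is at most $R_j+a+2$. ∎

### B.4 Proof of Theorem 3

**Step 1: the types.** Let $\rho_j=\sqrt{1-e^{-2j}}$. Take a centered Gaussian prior with independent coordinates, in which $\beta_1$ and $\beta_2$ have variances $s_1$ and $s_2$. For $i=1,2$ put $B_i=\beta_i/\sqrt{s_i}$. The standard deviation $\alpha_i$ of $\mathbb E[B_i\mid Y_X]$ satisfies
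$$\alpha_i^2=\frac{s_i\lambda_i^2}{1+s_i\lambda_i^2}.$$
Choose $s_1$ so large that $\alpha_1\ge\rho_m$. Choose $s_2$ so small that $\alpha_2\le\rho_1$ and that $\xi:=2e^m\alpha_2$ satisfies $4m\xi\le0.009$.

For $j\le m$, pick $\phi_j\in[0,\pi/2]$ with $\alpha_1^2\cos^2\phi_j+\alpha_2^2\sin^2\phi_j=\rho_j^2$. Let $\theta_j$ have the target $T_j=B_1\cos\phi_j+B_2\sin\phi_j$. Then
$$T_j=M_j+e^{-j}G_j,$$
where $M_j=\mathbb E[T_j\mid Y_X]$ and $G_j$ is a standard normal variable independent of the data. Hence $V^*(\theta_j)=j$.

**Step 2: an ideal chain.** Let $Z=\mathbb E[B_1\mid Y_X]/\alpha_1$. For $j\le m+1$ put $\tilde T_j=\rho_jZ+e^{-j}G_j$, with a fresh $G_{m+1}$. Write $\tilde I_j(g)=I(\tilde T_j;S)$.

By construction $\|M_j-\rho_jZ\|_2\le2\alpha_2$. Both $T_j$ and $\tilde T_j$ are standard normal, so Fact 2 gives
$$|\mathtt V(g;\theta_j)-\tilde I_j(g)|\le\xi\quad\text{for every }g\text{ and every }j\le m.\tag{4}$$
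Let $b=\rho_j/\rho_{j+1}$. Jointly with the data, $\tilde T_j$ has the law of $b\tilde T_{j+1}+\sqrt{1-b^2}\,G$ for a fresh standard normal $G$. Fact 1 gives
$$e^{-2\tilde I_j(g)}\ge b^2e^{-2\tilde I_{j+1}(g)}+1-b^2.\tag{5}$$

**Step 3: telescoping the incentive constraints.** Let $\theta_j$ receive $g_j$ at price $t_j$. Define
$$t_j'=t_j-2j\xi,\qquad u_j=\tilde I_j(g_j)-t'_j\quad(j\le m),\qquad u_{m+1}=\tilde I_{m+1}(g_m)-t'_m .$$
By (4), IR gives $u_1\ge0$, and IC gives $u_{j+1}\ge\tilde I_{j+1}(g_j)-t'_j$ for $j<m$. The latter holds for $j=m$ by definition.

Apply (5) to $g_j$ and multiply by $e^{2t'_j}/\rho_j^2$. This gives
$$\frac{e^{-2u_j}}{\rho_j^2}-\frac{e^{-2u_{j+1}}}{\rho_{j+1}^2}\ \ge\ \big(\rho_j^{-2}-\rho_{j+1}^{-2}\big)e^{2t'_j}\ \ge\ (1-e^{-2})\,e^{-2(j-t'_j)}.$$
The left sides sum to at most $\rho_1^{-2}=(1-e^{-2})^{-1}$. Therefore
$$\sum_{j\le m}e^{-2(j-t_j)}\le e^{4m\xi}(1-e^{-2})^{-2}\le e^{0.009+0.291}=e^{0.3}.\qquad∎$$

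### B.5 Proof of Corollaries 1 and 2

For the upper bounds in Corollary 1, apply Theorem 2 with, respectively, $w$ uniform on $\{1,\dots,L\}$, $w_j\propto1/(j\log^2(j+1))$, and the given $w$.

For the lower bounds, put mass $w_j$ on the type $\theta_j$ of Theorem 3. Summing over the support of $w$, Jensen's inequality gives
$$H(w)-2\sum_jw_j\mathrm{Reg}(\theta_j)=\sum_jw_j\log\frac{e^{-2\mathrm{Reg}(\theta_j)}}{w_j}\le0.3 .$$
This proves part 3, and uniform $w$ gives part 1.

For Corollary 2, take the types of Section B.1 with $v_i=2^i$ for $0\le i\le m$. Give $v_i$ probability $2^{-i-1}$ for $i<m$, and give $v_m$ probability $2^{-m}$. The left side of (2) is then the expected revenue, so linear mechanisms earn at most $1$. The mean value is $m/2+1$, and the entropy of the level is at most $2\log2$. By Theorem 2 with $a=1$, Mechanism 1 earns at least $m/2+1-\log2-3\ge m/2-3$. ∎

### B.6 Proof of Proposition 1

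For Gaussian types, $0\le\mathtt W\le\mathtt V$, with $\mathtt W=\mathtt V$ on linear DPPs. So $V^*$, Theorem 1 and the cap in Lemma 1 are unchanged.

In Theorem 3, replace $\tilde I_j$ by the corresponding reduction in log variance. The conditional standard deviations of $T_j$ and $\tilde T_j$ are at least $e^{-j}$ and differ by at most $\mathbb E[(M_j-\rho_jZ)^2\mid S]^{1/2}$. This gives (4). The identity $\operatorname{Var}(\tilde T_j\mid S)=b^2\operatorname{Var}(\tilde T_{j+1}\mid S)+1-b^2$ and Jensen's inequality give (5). The rest of that proof is unchanged.

For Theorem 2, we claim that the order $U=\Phi(Z)$ of Section B.2 satisfies
$$\mathtt W\ge c-e^{1+2(c-v)}-Ce^{-c/4}\tag{6}$$
for an absolute constant $C$. Since $\mathtt W\ge0$, it suffices to prove this for small $\tau$.

Let $Q=\Phi^{-1}$. The signal $S$ is uniform and independent of $N$, and $Z=Q(S-\tau N\bmod1)$. Mills' inequality gives $|(\log Q')'(u)|\le1/\min\{u,1-u\}$. Hence, for $s\in[\sqrt\tau,1-\sqrt\tau]$ and $|N|\le\tau^{-1/4}$, there is no wraparound and
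$$|Q(s-\tau N)-Q(s)|\le\tau|N|\,Q'(s)\,e^{2\tau^{1/4}}.$$
The conditional fourth moment of $Z-Q(s)$ is $O(1/\tau)$, because $\varphi_\tau=O(1/\tau)$ and $\int_0^1Q^4=3$. By Cauchy–Schwarz, the event $|N|>\tau^{-1/4}$ contributes $O(\tau^3)$ to its second moment. Using $Q'\ge\sqrt{2\pi}$, for these $s$ we get
$$\operatorname{Var}(T\mid S=s)\le\operatorname{Var}(Z\mid S=s)+e^{-2v}\le\tau^2Q'(s)^2\Big(1+O(\tau^{1/4})+\frac{e^{-2v}}{2\pi\tau^2}\Big).$$

The remaining values of $s$ have probability $p=2\sqrt\tau$. By Jensen's inequality they contribute at most $p\log(1/p)$ to $\mathbb E\log\operatorname{Var}(T\mid S)$. Since $\log Q'=\frac12(Q^2+\log2\pi)$, they contribute $O(\tau^{1/4})$ to $\int|\log(\tau Q')|$. Also $\int_0^1\log Q'=\frac12\log(2\pi e)$. Thus
$$\mathtt W\ge-\log\big(\tau\sqrt{2\pi e}\big)-\frac{e^{-2v}}{4\pi\tau^2}-O(\tau^{1/4}).$$
The gap in (1) is at most the entropy of the integer nearest to $\tau N$, which is $O(\tau)$. Together with (1), this proves (6).

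The new discount $\tilde r(c)=r(c)+1-e^{-c/4}$ is at most $\min\{2,3c/4\}$. Lemma 5 still holds, because the conditional variances also converge and stay between positive constants.

Fix $k\ge1$ with $e^{k/4}-1\ge C$, and put $c=V^*-R_j-1$. If $c\ge k$, then
$$\tilde r(c)-\tilde r(c-k)\ge w_j/2+Ce^{-c/4}.$$
By (6) and the argument of Section B.3, the buyer chooses a capacity above $c-k$ and pays at least $c-k-2$. This payment bound is trivial when $c<k$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4

We use two elementary bounds. For probability laws $P\ll P'$ and an integer-valued random variable $A$,
$$\mathbb E_P\Big|\log\frac{dP}{dP'}\Big|\le\mathrm{KL}(P\|P')+1,\qquad H(A)\le\tfrac12\mathbb E|A|+\tfrac32.\tag{7}$$
The first follows from $z\log z\ge-1/e$. The second follows by comparison with the law proportional to $e^{-|k|/2}$.

Assume $\Gamma<\infty$, and fix a strategy within $1$ of optimal. Let $S$ consist of its random seed and the answers it receives. Define the unbought value
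$$\Delta=V^*-I(T;S)=I(T;D\mid S).$$
Given the seed, the answers form a prefix code. So $I(T;S)$ is at most $\log2$ times the expected number of questions, and the buyer pays at least $(1-\delta)(V^*-\Delta)$. It remains to show that $\Delta\le3\Gamma+20/\delta$.

**A continuation.** Define the following functions of $D$:
$$J=\lfloor\delta\log(1/\sigma)\rfloor,\qquad\omega=e^{-J/\delta},\qquad K=\lfloor\mu/\omega\rfloor,\qquad S'=(J,K).$$
They satisfy $\sigma\le\omega\le\sigma e^{1/\delta}$. After obtaining $S$, the buyer can learn $S'$ by asking for its Shannon codeword conditional on $S$. The expected extra cost is at most $(1-\delta)(H(S'\mid S)+\log2)$. Since $H(S'\mid S)=I(T;S'\mid S)+H(S'\mid T,S)$, his payoff rises by at least
$$\delta\, I(T;S'\mid S)-H(S'\mid T,S)-\log2.\tag{8}$$

**The continuation captures most of $\Delta$.** We have $\mathbb E[(T-K\omega)^2\mid D]\le2\omega^2$. The law $\mathcal N(K\omega,2\omega^2)$ depends only on $S'$, so
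$$I(T;D\mid S,S')\le\mathbb E\,\mathrm{KL}\big(f(\cdot\mid D)\,\|\,\mathcal N(K\omega,2\omega^2)\big)\le\Gamma+\mathbb E\log\frac{\sqrt2\,\omega}{\sigma}.$$
Hence $I(T;S'\mid S)\ge\Delta-\Gamma-1/\delta-\frac12\log2$.

**The continuation wastes few questions.** Since $\mathbb E|K-\lfloor T/\omega\rfloor|\le2$, the bound (7) gives $H(K\mid J,T,S)\le5/2$.

Let $\gamma(\cdot\mid D)$ be the density of $\mathcal N(\mu,\sigma^2)$, and let $f(\cdot\mid S)$ be the conditional density of $T$ given $S$. Then
$$\zeta:=\log\frac1\sigma-\log f(T\mid S)=\log\frac{f(T\mid D)}{f(T\mid S)}-\log\frac{f(T\mid D)}{\gamma(T\mid D)}+\frac{(T-\mu)^2}{2\sigma^2}+\frac12\log2\pi .$$
By (7), $\mathbb E|\zeta|\le\Delta+\Gamma+4$. The integer $\lfloor\delta\log f(T\mid S)\rfloor$ is a function of $(T,S)$ and lies within $\delta|\zeta|+1$ of $J$. Applying (7) again gives
$$H(J\mid T,S)\le\tfrac\delta2(\Delta+\Gamma)+4 .$$

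Substituting these estimates shows that (8) is at least $\frac\delta2(\Delta-3\Gamma)-9$. The original strategy was within $1$ of optimal, so this quantity is at most $1$. Therefore $\Delta\le3\Gamma+20/\delta$. ∎

### C.2 Proof of Theorem 5

**Part 1.** Choose $\lambda$ with $\frac12\log(1+\lambda^2)=2L$. The seller observes $\lambda\beta_1+\mathcal N(0,1)$ if $\beta_2>0$, and the symbol "missing" otherwise. The types have target $T=\beta_1$ and prior $\mathcal N((0,b),I_2)$ with $b\le0$. Put $p=\Phi(b)\in(0,\frac12]$. Then $V^*=2Lp$, and all posteriors of $T$ are Gaussian.

For a fixed DPP, the channel from $T$ to $S$ is affine in $p$ and is uninformative at $p=0$. Mutual information is convex in the channel, so $I(T;S)/p$ is nondecreasing in $p$. The proof of Lemma 3 uses nothing else about the model, and it gives regret at least $L/e$.

**Part 2.** Let $m=\lfloor\sqrt L\rfloor\ge4$, $M=2^m$ and $\ell=\log M$. Under every type, $D=(A_k,B_k)_{k\le m}$ has independent entries. Each $A_k$ is uniform on $M$ symbols, and each $B_k$ is a fair bit. Write $P_k=(A_i,B_i)_{i<k}$. Let $A'_k$ equal $A_k$ if $B_k=1$, and a fresh uniform symbol if $B_k=0$.

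Divide $[0,1]$ into equal intervals indexed by the possible values of $(P_k,A'_k)$. The target $T_k$ of type $k$ is uniform on the interval with the realized index. Order the intervals so that those sharing $P_k$ are adjacent. Every posterior of $T_k$ given $D$ is then uniform on an interval, and
$$V_k^*=H(P_k)+\ell/2\le m(m+1)\log2\le L .$$

Suppose that $R<m/24$, which implies $R<\ell/16$. Let $u_k\ge0$ be the supremum of type $k$'s payoffs. For small $\eta>0$, take a strategy of type $k$ with payoff at least $u_k-\eta$ that pays at least $V_k^*-R$. Let $S$ be its transcript. Then
$$V_k^*-\ell/16\le I(T_k;S)\le H(P_k)+\ell-H(A'_k\mid P_k,S).$$
When $B_k=0$, the symbol $A'_k$ is uniform and independent of $(P_k,S)$. Conditioning further on $B_k$ therefore gives
$$H(A'_k\mid P_k,S,B_k=1)\le\ell/8 .$$

Let $\nu_b$ be the law of $(P_k,A'_k,S)$ given $B_k=b$. Consider the event $\nu_1(A'_k\mid P_k,S)\ge M^{-1/2}$. By Markov's inequality, its probability under $\nu_1$ is at least $3/4$. At most $\sqrt M$ symbols can satisfy the inequality for any given $(P_k,S)$, so its probability under $\nu_0$ is at most $M^{-1/2}\le1/4$. The two laws thus have total variation distance at least $1/2$. Since $B_k$ is independent of $(P_k,A'_k)$, Pinsker's inequality gives
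$$I(B_k;S\mid P_k,A'_k)=I(B_k;P_k,A'_k,S)\ge1/8 .$$

For $k<m$, type $k+1$ can play the same strategy at the same expected cost, because all types agree on the law of $D$. His target determines $(P_k,A_k,B_k)$, so
$$I(T_{k+1};S)\ge I(P_k,A_k,B_k;S)\ge I(P_k,A'_k,B_k;S)\ge I(T_k;S)+1/8 .$$
Letting $\eta\to0$ gives $u_{k+1}\ge u_k+1/8$, and hence $u_m\ge(m-1)/8$.

Type $m$ has nearly optimal strategies that pay at least $V_m^*-R$, so $u_m\le R$. Thus $R\ge(m-1)/8\ge m/24$, a contradiction. ∎
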